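\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\YY}{\mathbb{Y}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\mmu}{\mu_{\PP}}
\newcommand{\emu}{\hat\mu_{\PP}}
\newcommand{\eu}{\hat u}
\newcommand{\eC}{\widehat C_\rho}
\newcommand{\CDO}{\mathcal{A}_{Y\mid X}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\range}{range}

\title{Elementary Proofs for Kernel Conditional Density Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

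\begin{document}
\maketitle

\begin{abstract}
We give short, self-contained proofs of the two results behind the
\emph{conditional density operator} (CDO) of Schuster, Mollenhauer, Klus and
Muandet: the formula for a conditional density in terms of kernel covariance
operators, and the dimension-free finite sample bound for density
reconstruction. The formula is read off from one identity. The bound follows
by applying a chord of the convex function $z\mapsto\cosh\sqrt z$ to one sum
of independent vectors. Its proof quotes no concentration inequality and needs
no derivatives, no dimension reduction and no concentration of operators. The
bound was originally printed with doubled exponents and is false in that form.
We prove a stronger version of the statement that its original proof
establishes.
\end{abstract}

\section{Introduction}

Many prediction problems call for the whole density of an output given an
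input. Conditional mean embeddings \citep{Song09} encode the conditional
distribution as an element of a reproducing kernel Hilbert space (RKHS). This
gives direct access to expectations, but not to the density.

\citet{SMKM20} recover the density by inverting the covariance operator of a
reference measure. Their theory rests on two results. Their Theorem~4.1 says
that the resulting \emph{conditional density operator} (CDO) returns the true
density. Their Proposition~3.3 bounds the sampling error of the regularized
inversion, independently of the dimension. Each proof imports its main step.
The first uses the kernel sum rule. The second uses the inequality of
\citet{Pinelis94} twice, for vectors and for Hilbert--Schmidt operators, and
joins the two estimates by a resolvent identity.

In this paper, we prove both results from the definitions. Most of the saving
is in the finite sample bound. As in the analysis of regression by
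\citet{SZ07}, we control the error by a single sum of independent vectors. We
then bound this sum in as few steps as are needed for real random variables.
The underlying one-step estimate is known; the closest proof we know is that
of \citet{JS26}, who use planar geometry and calculus. Here it comes from
bounding a squared norm by a convex combination of two squares.

In summary, we \emph{(i)} prove the finite sample bound, together with the
concentration inequality it needs, by convexity and Markov's inequality,
\emph{(ii)} derive the CDO formula from one identity, which also shows exactly
when it holds, and \emph{(iii)} show by counterexamples that our corrections
to the printed statements are necessary.
Section~\ref{sec:prelim} fixes the setting, and Sections~\ref{sec:rec}
and~\ref{sec:cdo} contain the two proofs. We compare them with earlier
arguments in Section~\ref{sec:related}, give the counterexamples in
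Section~\ref{sec:examples} and conclude in Section~\ref{sec:conclusion}.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Kernels and embeddings.}
Let $k$ be a measurable positive semidefinite kernel on a measurable space
$\XX$, with real RKHS $H\neq\{0\}$ and feature map $\phi(x)=k(x,\cdot)$, so
that $f(x)=\ip{f}{\phi(x)}$ for $f\in H$. On an output space $\YY$, the
corresponding objects are $\ell$, $F$ and $\psi$.

\begin{assumption}[Separability and moments]\label{ass:sep}
The spaces $H$ and $F$ are separable. Every measure $\nu$ on $\XX$ that we
embed is finite with $\int\norm{\phi}\dd\nu<\infty$, and
$\int\norm{\phi}^2\dd\nu<\infty$ whenever we use its covariance operator. The
same holds on $\YY$.
\end{assumption}

This assumption is in force throughout. The mean embedding and the uncentered
covariance operator of $\nu$ are given by $\mu_\nu=\int\phi\dd\nu$ and
$C_\nu u=\int u(x)\phi(x)\dd\nu(x)$. Equivalently,
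\begin{equation}\label{eq:def}
\ip{\mu_\nu}{f}=\int f\dd\nu,\qquad
\ip{C_\nu u}{f}=\int uf\dd\nu\qquad(u,f\in H).
\end{equation}
In particular, $C_\nu$ is bounded, self-adjoint and positive.

\paragraph{Inverse problems.}
Let $T$ be bounded, self-adjoint and positive. Its pseudoinverse $T^\dagger$
has domain $\range T\oplus\ker T$. It vanishes on $\ker T$ and sends $Tu$ to
$u$ for $u\perp\ker T$. For $\alpha>0$, the operator $T+\alpha I$ is
invertible. Since $\alpha\norm{u}^2\le\ip{(T+\alpha I)u}{u}$, we have
\begin{equation}\label{eq:coercive}
\alpha\norm{u}\le\norm{(T+\alpha I)u}.
\end{equation}

\paragraph{Conditional distributions.}
Let $X$ have law $\PP_X$, and let $Y$ given $X=x$ have law $\PP_{Y\mid X=x}$
for a fixed Markov kernel. Write $C_X=C_{\PP_X}$. We assume
$\E\norm{\psi(Y)}^2<\infty$ and define $C_{YX}\colon H\to F$ by
$C_{YX}w=\E[w(X)\psi(Y)]$. An input distribution $\PP$ on $\XX$ produces the
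output distribution $\PP_y=\int\PP_{Y\mid X=x}\dd\PP(x)$.

\section{Density reconstruction}
\label{sec:rec}

We begin with the unconditional problem of recovering the density of a
probability measure $\PP$ with respect to a reference measure $\rho$ from
$\mmu$. The first statement and its one-line proof are taken from
\citet[Proposition~3.1]{SMKM20}. They explain the estimator studied below.

\begin{assumption}[Identifiable density]\label{ass:dens}
The measure $\PP$ has a $\rho$-density $u^\dagger\in H$, and $C_\rho$ is
injective.
\end{assumption}

\begin{proposition}[Reconstruction formula]\label{prop:rn}
Under Assumption~\ref{ass:dens}, $u^\dagger=C_\rho^\dagger\mmu$.
\end{proposition}

\begin{proof}
We have $C_\rho u^\dagger=\int u^\dagger\phi\dd\rho=\mmu$, and $C_\rho$ is
injective.
\end{proof}

\subsection{Finite sample bound for the regularized solution}

In the rest of this section, $\rho$ is a probability measure and
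$c:=\sup_x\norm{\phi(x)}<\infty$. Let $x_1,\dots,x_M\sim\rho$ and
$x_1',\dots,x_N'\sim\PP$ be mutually independent. For $\alpha>0$, put
\begin{align*}
\eC u&=\frac1M\sum_{i=1}^M u(x_i)\phi(x_i), &
\emu&=\frac1N\sum_{j=1}^N\phi(x_j'),\\
u_\alpha&=(C_\rho+\alpha I)^{-1}\mmu, &
\eu&=(\eC+\alpha I)^{-1}\emu .
\end{align*}
For $0<a,b<1/2$, the proof of \citet[Proposition~3.3]{SMKM20} establishes
\begin{equation}\label{eq:source}
\begin{split}
&\Pr\left[\norm{\eu-u_\alpha}\le
\frac{M^{-b}}{\alpha^2}\bigl(\norm{\mmu}+N^{-a}\bigr)
+\frac{N^{-a}}{\alpha}\right]\\
&\qquad\ge
\left[1-2\exp\left(-\frac{N^{1-2a}}{8c^2}\right)\right]_+
\left[1-2\exp\left(-\frac{M^{1-2b}}{8c^4}\right)\right]_+ ,
\end{split}
\end{equation}
where $[z]_+=\max(z,0)$. The printed statement differs in two ways. Its error
radius has $N^{-2a}$ and $M^{-2b}$ in place of $N^{-a}$ and $M^{-b}$, owing to
a slip in the last substitution of the proof, and it omits the positive parts.
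Either change makes the statement false (Section~\ref{sec:examples}). We obtain
\eqref{eq:source} from the following stronger result, which does not need
Assumption~\ref{ass:dens}.

\begin{theorem}[Finite sample bound]\label{th:bound}
Let $\sigma^2=c^2/N+c^4\norm{u_\alpha}^2/M$. For all $t>0$,
\begin{equation}\label{eq:tail}
\Pr\bigl[\alpha\norm{\eu-u_\alpha}>t\bigr]
\le2\exp\left(-\frac{t^2}{8\sigma^2}\right).
\end{equation}
Consequently, for all $\epsilon_1,\epsilon_2>0$,
\begin{equation}\label{eq:eps}
\Pr\left[\norm{\eu-u_\alpha}\le
\frac{\epsilon_2}{\alpha^2}\norm{\mmu}+\frac{\epsilon_1}{\alpha}\right]
\ge1-2e^{-\tau},\qquad
\tau=\min\left\{\frac{N\epsilon_1^2}{8c^2},\frac{M\epsilon_2^2}{8c^4}\right\}.
\end{equation}
\end{theorem}

To get \eqref{eq:source}, take $\epsilon_1=N^{-a}$ and $\epsilon_2=M^{-b}$.
The radius in \eqref{eq:eps} is then smaller than that in \eqref{eq:source}.
Also, $[1-2e^{-\tau}]_+$ is the smaller of the two factors in
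\eqref{eq:source}, so it is at least their product.

As $\alpha\to\infty$, we have $\alpha(\eu-u_\alpha)\to\emu-\mmu$, so the bound
contains a Hoeffding inequality in $H$. Quoting that inequality would leave
out the main step, and we therefore prove it first. The statement is due to
\citet[Theorem~3.5]{Pinelis94}.

\begin{lemma}[Hoeffding's inequality in $H$]\label{lem:hoeffding}
Let $\xi_1,\dots,\xi_n$ be independent centered random vectors in $H$ with
$\norm{\xi_i}\le L_i$, and let $B=\sum_iL_i^2>0$. Then $S=\sum_i\xi_i$
satisfies $\Pr[\norm{S}>t]\le2e^{-t^2/(2B)}$ for all $t>0$.
\end{lemma}

\begin{proof}
Write $s\in H$ as $s=r\omega$ with $r=\norm{s}$ and $\norm{\omega}=1$. Let
$L>0$ and $\norm{v}\le L$, and put $\theta=\ip{\omega}{v}/L\in[-1,1]$. Then
\[
\norm{s+v}^2\le r^2+2rL\theta+L^2
=\tfrac{1+\theta}{2}(r+L)^2+\tfrac{1-\theta}{2}(r-L)^2 .
\]
The function $\cosh\sqrt z=\sum_{j\ge0}z^j/(2j)!$ has positive coefficients,
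so it is increasing and convex on $[0,\infty)$. Applying it gives
\begin{equation}\label{eq:chord}
\cosh\norm{s+v}\le
\tfrac{1+\theta}{2}\cosh(r+L)+\tfrac{1-\theta}{2}\cosh(r-L).
\end{equation}
If $s$ is fixed and $v$ is random and centered, then $\E\theta=0$. Hence
\begin{equation}\label{eq:step}
\E\cosh\norm{s+v}\le\cosh L\,\cosh r\le e^{L^2/2}\cosh\norm{s},
\end{equation}
where the last step uses $(2j)!\ge2^jj!$. The case $L=0$ of \eqref{eq:step} is
trivial. For $\lambda>0$, integrate out the independent vectors
$v=\lambda\xi_i$ one at a time to get
$\E\cosh\norm{\lambda S}\le e^{\lambda^2B/2}$. Markov's inequality and
$\cosh(\lambda t)\ge e^{\lambda t}/2$ give
$\Pr[\norm{S}>t]\le2e^{\lambda^2B/2-\lambda t}$. Take $\lambda=t/B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:bound}]
The vector
\[
Z:=\emu-\eC u_\alpha
=\sum_{j=1}^N\frac{\phi(x_j')}{N}-\sum_{i=1}^M\frac{u_\alpha(x_i)\phi(x_i)}{M}
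\]
has mean $\mmu-C_\rho u_\alpha=\alpha u_\alpha$. Therefore
$(\eC+\alpha I)(\eu-u_\alpha)=Z-\E Z$, and by \eqref{eq:coercive},
\[
\alpha\norm{\eu-u_\alpha}\le\norm{Z-\E Z}.
\]
The summands of $Z$ are independent. The first $N$ have norm at most $c/N$,
and the other $M$ have norm at most $c^2\norm{u_\alpha}/M$. Centering at most
doubles these bounds, so Lemma~\ref{lem:hoeffding} with $B=4\sigma^2$ gives
\eqref{eq:tail}.

For \eqref{eq:eps}, take $t=\epsilon_1+\epsilon_2\norm{\mmu}/\alpha$. By
\eqref{eq:coercive}, $\norm{\mmu}/\alpha\ge\norm{u_\alpha}$, and so
$t^2\ge\epsilon_1^2+\epsilon_2^2\norm{u_\alpha}^2\ge8\tau\sigma^2$.
\end{proof}

Inequality \eqref{eq:chord} also applies to vectors that are not centered. In
Section~\ref{sec:sharp} of the supplementary material, we use this to replace
each $8$ in Theorem~\ref{th:bound} by $2$, which is the optimal constant
in~\eqref{eq:tail}.

\subsection{Consistency of the regularized solution}

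\begin{corollary}[Consistency]\label{cor:cons}
Let Assumption~\ref{ass:dens} hold. If $\alpha=\alpha(M,N)\to0$ and
$\alpha^2\min(M,N)\to\infty$, then $\norm{\eu-u^\dagger}\to0$ in probability.
\end{corollary}

The routine deduction is in the supplementary material. The corollary covers
every scheme $\alpha\to0$ for which the radius in \eqref{eq:source} tends to
zero. It also covers the conditions $M^{-2b}/\alpha^2\to0$ and
$N^{-2a}/\alpha\to0$ printed in \citet[Corollary~3.4]{SMKM20} when $a\le1/4$.
For $a>1/4$, the second condition relies on the misprinted exponent, and we do
not claim that it suffices.

\section{Conditional density operators}
\label{sec:cdo}

We now turn to the conditional problem. Fix a reference measure $\rho_y$ on
$\YY$ with $C_{\rho_y}$ injective. The CDO is the composition
\[
\CDO=C_{\rho_y}^\dagger C_{YX}C_X^\dagger .
\]
The next assumption is the condition under which \citet[Section~2]{SMKM20}
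define the conditional mean operator $C_{YX}C_X^\dagger$.

\begin{assumption}[Conditional expectations]\label{ass:cme}
For every $g\in F$, the function $f_g(x):=\int g\dd\PP_{Y\mid X=x}$ belongs to
$H$.
\end{assumption}

\begin{theorem}[Conditional density operator]\label{th:cdo}
Let Assumption~\ref{ass:cme} hold. Suppose that $\PP_y$ has a $\rho_y$-density
$p_y\in F$ and that $\mmu\in\dom C_X^\dagger$. Let $h$ be the component of
$\mmu$ in $\ker C_X$. If $h=0$, in particular if $C_X$ is injective, then
$\CDO\mmu$ exists and
\[
\CDO\mmu=p_y .
\]
In general, this conclusion holds if and only if $\ip{h}{f_g}=0$ for all
$g\in F$. For $\PP=\delta_{x'}$, it reads $\CDO k(x',\cdot)=p_{Y\mid X=x'}$.
\end{theorem}

\begin{proof}
Put $w=C_X^\dagger\mmu$, so that $h=\mmu-C_Xw$. For $g\in F$, the definitions
and conditioning on the input give
\begin{equation}\label{eq:identity}
\begin{split}
\ip{C_{\rho_y}p_y-C_{YX}w}{g}
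&=\int g\dd\PP_y-\E[w(X)g(Y)]\\
&=\int f_g\dd\PP-\E[w(X)f_g(X)]=\ip{h}{f_g}.
\end{split}
\end{equation}
The integrals converge absolutely by Assumption~\ref{ass:sep} and the
Cauchy--Schwarz inequality. Thus $\ip{h}{f_g}$ vanishes for all $g$ exactly
when $C_{YX}w=C_{\rho_y}p_y$. As $C_{\rho_y}$ is injective, this says that
$C_{\rho_y}^\dagger C_{YX}w$ exists and equals $p_y$.
\end{proof}

The original statement does not mention $h$, because its setting takes the sum
rule $C_{YX}C_X^\dagger\mmu=\mu_{\PP_y}$ as given. Since
$\mu_{\PP_y}=C_{\rho_y}p_y$, identity \eqref{eq:identity} shows that this rule
is equivalent to our condition on $h$. So Theorem~\ref{th:cdo} covers every
case in which the original conclusion holds. Note that $h=0$ also when
$\PP\ll\PP_X$, since every function in $\ker C_X$ vanishes $\PP_X$-almost
everywhere by \eqref{eq:def}.

\section{Related work}
\label{sec:related}

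The estimator $\eu$ is the kernel least-squares density ratio estimator
analyzed by \citet{KSS12}. Convergence rates under source conditions are
proved by \citet{NZP24} and \citet{DFS25}; we do not address those finer
results. The idea of applying the empirical regularized operator to the error,
so that only a sum of vectors remains, is that of \citet{SZ07}. Compared with
\citet{SMKM20}, it removes the splitting of the error, the resolvent identity,
the estimate of $\eC-C_\rho$ and the intersection of two events. Treating both
samples as one sum has a precedent in \citet[Lemma~4]{Huang06}.

After this reduction, all the remaining work lies in
Lemma~\ref{lem:hoeffding}, and we compare our proof with three established
approaches. The first is by differentiation. \citet{Pinelis94}, from whom we
take the potential $\cosh\norm{\cdot}$, bounds its second derivative along
lines after a smoothing argument. \citet[Theorem~3.1]{Luo19} avoids the
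smoothing in Hilbert spaces, but differentiates the power series twice and
then solves a differential inequality. Our proof has none of these steps.

The second approach, common for kernel embeddings
\citep{Huang06,Gretton12}, estimates the expected norm by a second moment and
then applies the bounded differences inequality \citep{McDiarmid89}. Written
out, it consists of that estimate, a Doob martingale with bounds on its
increments, and the scalar argument of \citet{Hoeffding63} and
\citet{Azuma67}. The scalar argument itself has three steps: a chord, an
iteration and Markov's inequality. Our proof consists of these three steps
alone.

The third approach, due to \citet{JS26}, is the closest. In the plane, the
first inequality in \eqref{eq:step} is the case $f=\cosh$ of their Lemma~6,
and they use the same affine majorant as \eqref{eq:chord}. They reduce to the
plane by a theorem of \citet{KS91}, a step they note is inessential. They then
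pass from a disk to its boundary by a maximum principle, parametrize a
semicircle, and show that a derivative along it is monotone. Their argument
handles a large class of functions $f$ and gives finer tail bounds. For the
inequality needed here, the two displays ending in \eqref{eq:chord} replace
all of these steps and apply directly in infinite dimensions. Convexity of
$f(\sqrt{\cdot}\,)$, in the form $xf''(x)\ge f'(x)$, has also been used in
online learning to reduce to collinear vectors \citep{MO14,OP16}. We claim
only the shorter derivation as ours, and not the majorant or the inequality.

For Theorem~\ref{th:cdo}, the known argument is already short and our saving
is modest. It proves $C_Xf_g=C_{YX}^*g$ \citep{FBJ04}, deduces the sum rule
\citep{Song09,FSG13}, and then applies Proposition~\ref{prop:rn}. Identity
\eqref{eq:identity} merges these three calculations and keeps track of the
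remainder. \citet{KSS20} discuss the injectivity and range conditions on $C_X$
in depth, and avoid them by using the operator $(C_X^\dagger C_{YX}^*)^*$.

\section{Counterexamples}
\label{sec:examples}

Three examples on $\XX=\{-1,1\}$ show that our departures from the printed
statements are forced. In the first two, $\rho=\PP$ is uniform and
Assumption~\ref{ass:dens} holds with $u^\dagger=1$.

\subsection{Doubled exponents}

Fix any $a,b\in(0,1/2)$. Let $k(x,x')=1+xx'$ and $\alpha=1$. Identify $H$ with
$\mathbb{R}^2$ so that $\phi(x)=(1,x)$. Then $c^2=2$, $C_\rho=I$ and
$\emu-\mmu=(0,W)$, where $W=N^{-1}\sum_jx_j'$. For fixed $N$ and $M\to\infty$,
we have $\eC\to I$ and hence $\norm{\eu-u_\alpha}\to|W|/2$ almost surely. By
Fatou's lemma, the bound with doubled exponents would imply, for large $N$,
\begin{equation}\label{eq:false}
\Pr\bigl[|W|>2N^{-2a}\bigr]\le2\exp(-N^{1-2a}/16).
\end{equation}
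For large $N$, there is a possible value $z=2j/N-1$ of $W$ with
$2N^{-2a}<z\le4N^{-2a}<1$. The binomial law with parameters $N$ and $j/N$ has
mode $j$, so it gives $j$ mass at least $1/(N+1)$. Changing the success
probability to $1/2$ yields
\[
\Pr[W=z]\ge\frac{e^{-ND}}{N+1},\qquad
D=\tfrac{1+z}{2}\log(1+z)+\tfrac{1-z}{2}\log(1-z)\le z^2 .
\]
The left side of \eqref{eq:false} is therefore at least
$\exp(-16N^{1-4a})/(N+1)$, which exceeds the right side for large $N$.

\subsection{Two negative factors}

Let $k(x,x')=c^2\mathbf{1}\{x=x'\}$ and $M=N=\alpha=1$. Then
$\norm{\mmu}=c/\sqrt2$ and $\norm{u_\alpha}=\norm{\mmu}/(1+c^2/2)\le1/2$. The
radius in \eqref{eq:source} is $c/\sqrt2+2$. With probability $1/2$ we have
$x_1\neq x_1'$, and then $\eu=\phi(x_1')$ has norm $c$. So for large $c$, the
event in \eqref{eq:source} has probability at most $1/2$. Without the positive
parts, the claimed lower bound would tend to $(-1)^2=1$ as $c\to\infty$.

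\subsection{An input that is never observed}

Let $k(x,x')=\mathbf{1}\{x=x'\}$, $\PP_X=\delta_{-1}$ and $\PP=\delta_1$. Let
$\YY$ be a single point, with $\ell=1$ and $\rho_y$ of mass one. Then
Assumption~\ref{ass:cme} holds, $\dom C_X^\dagger=H$ and $p_y=1$. However,
$\mmu\in\ker C_X$, so $\CDO\mmu=0$. Hence the condition on $h$ in
Theorem~\ref{th:cdo} cannot be omitted.

\section{Conclusion}
\label{sec:conclusion}

We have derived the CDO formula and the corrected finite sample bound from the
definitions. The formula needs only conditioning on the input. The bound needs
only positivity of the empirical covariance operator, convexity of
$\cosh\sqrt z$ and Markov's inequality. Like the original bound, it concerns
unconditional density reconstruction. We have not treated rates for the fully
empirical CDO.

\appendix
\section{Supplementary material}

Neither Theorem~\ref{th:bound} nor Theorem~\ref{th:cdo} depends on this
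section.

\subsection{Proof of consistency}

\begin{proof}[Proof of Corollary~\ref{cor:cons}]
Let $R_\alpha=\alpha(C_\rho+\alpha I)^{-1}$. Then
$u^\dagger-u_\alpha=R_\alpha u^\dagger$, and $\norm{R_\alpha}\le1$ by
\eqref{eq:coercive}. For $f\in H$, we have
$R_\alpha C_\rho f=\alpha(f-R_\alpha f)\to0$ as $\alpha\to0$. The range of the
injective self-adjoint operator $C_\rho$ is dense, so $R_\alpha\to0$ pointwise
on $H$. Thus $u_\alpha\to u^\dagger$. In particular, $\norm{u_\alpha}$ stays
bounded, so $\sigma/\alpha\to0$. Now apply \eqref{eq:tail} with
$t=\alpha\epsilon$ for any fixed $\epsilon>0$.
\end{proof}

\subsection{The optimal constant}
\label{sec:sharp}

The proof of Theorem~\ref{th:bound} loses a factor of two when it centers the
summands. We can avoid this loss by combining \eqref{eq:chord} with the scalar
calculation of \citet{Hoeffding63}.

\begin{proposition}[Uncentered summands]\label{prop:sharp}
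Let $V_1,\dots,V_n$ be independent random vectors in $H$ with
$\norm{V_i}\le L_i$, and let $B=\sum_iL_i^2>0$. Then
$S=\sum_i(V_i-\E V_i)$ satisfies $\Pr[\norm{S}>t]\le2e^{-t^2/(2B)}$ for all
$t>0$.
\end{proposition}

\begin{proof}
Let $\norm{V}\le L$ with $L>0$, let $m=\E V$, and fix $s\in H$. Write
$s-m=r\omega$ with $r\ge0$ and $\norm{\omega}=1$. Put
$\bar\theta=\ip{\omega}{m}/L\in[-1,1]$ and $q(z)=\cosh z+\bar\theta\sinh z>0$.
We have $q(0)=1$, $q'(0)=\bar\theta$ and $(\log q)''=1-(q'/q)^2\le1$, so
$q(z)\le e^{\bar\theta z+z^2/2}$ for all real $z$. Apply \eqref{eq:chord} with
$s-m$ in place of $s$ and take expectations:
\[
\E\cosh\norm{s+V-m}
\le\tfrac12\bigl(e^rq(L)+e^{-r}q(-L)\bigr)
\le e^{L^2/2}\cosh(r+\bar\theta L).
\]
Since $r+\bar\theta L=\ip{\omega}{s}$, the right side is at most
$e^{L^2/2}\cosh\norm{s}$. The proof of Lemma~\ref{lem:hoeffding} now continues
unchanged after \eqref{eq:step}.
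\end{proof}

Applying this to the summands of $Z$ gives $B=\sigma^2$. Hence $8$ may be
replaced by $2$ in \eqref{eq:tail}, \eqref{eq:eps} and \eqref{eq:source}. No
smaller constant works in \eqref{eq:tail}. To see this, take $k(x,x')=xx'$ on
$\{-1,1\}$ with $\rho=\PP$ uniform. Then $u_\alpha=0$, $\sigma^2=1/N$ and
\[
\frac{\alpha\norm{\eu-u_\alpha}}{\sigma}
=\frac{\alpha}{1+\alpha}\,\Bigl|N^{-1/2}\sum_{j=1}^Nx_j'\Bigr| .
\]
As $\alpha,N\to\infty$, this converges in distribution to the absolute value
of a standard normal variable, whose tail at $z$ is $e^{-(1+o(1))z^2/2}$ as
$z\to\infty$.

\end{document}
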